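\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{From Spins to Bosons: Entangling Rates, the FA-Property and Stability of the Area Law in Infinite Dimensions}
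\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a small incremental entangling theorem in which no dimension appears. With arbitrary ancillas, an interaction of standard deviation $\Delta V$ between systems $A$ and $B$ changes the entanglement at a rate of at most $2\Delta V(\ell+1.05)$, provided that $\ell=(\tr\rho_A\log^2\rho_A)^{1/2}$ stays bounded. The same estimate makes the conditional entropy Lipschitz in the Bures angle when the marginals range over a convex set on which $\ell$ is bounded, with a small-angle constant that is optimal up to an additive $2.09$. For a marginal of finite entropy, bounded entangling rates and Lipschitz continuity are each equivalent to Shirokov's FA-property. We then show that the area law is preserved along uniformly gapped paths of finite-range Hamiltonians with infinite-dimensional sites, in any spatial dimension. The on-site terms must have a finite partition function, and the interactions, which may be unbounded, must be of lower order than the on-site terms. This yields area laws for Mott insulators, lattice $\phi^4$ theory and lattice gauge theories at small intersite coupling, and beyond it for as long as the gap stays uniformly open.
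\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{stimates} on how fast an entropy can change usually contain the logarithm of a dimension, and so say nothing about oscillators, rotors or gauge fields. Winter \cite{W16} showed that in continuity bounds an energy constraint can take over the role of the dimension. Becker, Datta and Jabbour \cite{BDJ} found the tight form of his bound for the von Neumann entropy of an oscillator. With Shirokov they later did so for every Hamiltonian obeying the Gibbs hypothesis \cite{BDJS}.

The article \cite{BDJ} also shows that finite entropy is strictly weaker than Shirokov's finite-dimensional approximation (FA) property \cite{S21,S21b}. It ends by asking what can be done under the weaker assumption, which other moments are useful as constraints, and how to treat the conditional entropy. We show that the FA-property is a second-moment condition, and that this second moment governs the speed at which conditional entropy and entanglement can change. This lets us carry two theorems about spins over to bosons: small incremental entangling, and the stability of the area law in a gapped phase.\medskip

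\noindent\textbf{Conditional entropy.}
For a state $\rho$ put $\ell(\rho)=(\tr\rho\log^2\rho)^{1/2}$. Our basic estimate bounds the variance of the conditional information of $A$ given $B$ by $(\ell(\rho_A)+1.05)^2$, whatever the system $B$. It implies that $S(A|B)$ is Lipschitz in the Bures angle $\theta$ when $\rho_A$ ranges over a convex set with $\sup\ell<\infty$. The best constant at small angles lies between $2\sup\ell$ and $2\sup\ell+2.09$. For an oscillator with at most $E$ photons on average it equals $2\log E+\cO(1)$ as $E\to\infty$.

For finite-dimensional $A$, Lipschitz continuity in $\theta$ was proved for quantum-classical states by Liu, Kanitschar, Arqand and Tan \cite{LKAT}, and in general by Tan and Tan \cite{TT}. The latter integrate a variance bound along a path, and their variance bound sharpens one of Dupuis and Fawzi \cite{DF}. We follow this scheme, including the use of exponential moments to control the variance. The new step is to bound these moments separately on each level of $A$. Bounds in the trace distance $\eps$, such as Winter's or the sharp finite-dimensional bound of \cite{BCKLZ}, necessarily contain a term $\eps\log(1/\eps)$. Since $\theta$ can be anywhere between the orders $\eps$ and $\sqrt\eps$, they neither imply our bound nor follow from it.\medskip

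\noindent\textbf{Entangling rates.}
Suppose that Alice holds $A'A$, Bob holds $BB'$, and an interaction $V$ acts on $AB$. Kitaev conjectured that their entanglement changes at a rate $\cO(\|V\|\log\dim A)$, regardless of the ancillas $A'$ and $B'$; see \cite{Br}. This small incremental entangling theorem was proved by Van Acoleyen, Mari\"en and Verstraete \cite{AMV}, and the constant was improved in \cite{Au,MAAV}. For interactions of product form there is a bound independent of the dimension \cite{CLV}, but a general interaction admits none that is uniform over all states.

We replace $\log\dim A$ by $\ell(\rho_A)+1.05$, and $\|V\|$ by the standard deviation of $V$. The result holds for unbounded $V$, as long as $\ell(\rho_A)$ stays bounded during the evolution.\medskip

\noindent\textbf{FA-property.}
Shirokov proved that the condition $\sum_k\lambda_k\log^2k<\infty$ on the eigenvalues implies the FA-property \cite{S24}. We prove the converse, and we give the property an operational meaning. A state of finite entropy has the FA-property if and only if bounded interactions involving finitely many levels entangle it at a uniformly bounded rate. This holds if and only if the conditional entropy is Lipschitz on its extensions. The finite-entropy states without the FA-property found in \cite{BDJ} can therefore be entangled arbitrarily fast.\medskip

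\noindent\textbf{Area laws for bosons.}
The principal application of the entangling theorem in \cite{AMV,MAAV} is that two spin systems joined by a gapped path either both obey an area law or both violate it. For bosons that argument meets two obstacles. The local dimension is infinite, and the usual Lieb--Robinson bounds do not apply to unbounded interactions. The ground-state area laws for bosons that we know of concern harmonic lattices \cite{PEDC} or one spatial dimension \cite{ATBSW,KK}. At positive temperature there is an area law for the mutual information \cite{LS}.

We prove the stability theorem in every spatial dimension, with no logarithmic correction, for finite-range interactions of lower order than the on-site terms. The precise hypotheses are (H1)--(H3) in Section~\ref{sec:area}. The proof uses quasi-adiabatic continuation \cite{HW,BMNS} and a truncation of the interactions, as in work on bosonic light cones \cite{KS}. These tools produce local generators whose tails are small only when applied to low-energy vectors. Our entangling bound needs nothing more, because it involves no operator norm. As for spins, the theorem compares systems within one phase. It does not assert an area law for every gapped system.\medskip

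\noindent\textbf{Overview of the results.}
\begin{itemize}
\item \emph{Variance bound:} Theorem~\ref{theo:var} is the basic estimate, and Proposition~\ref{prop:path} integrates it along curves.
\item \emph{Conditional entropy:} Theorem~\ref{theo:lip} gives the Lipschitz bound and shows that it is tight up to an additive constant.
\item \emph{Entangling rates:} Theorem~\ref{theo:sie} gives upper and lower bounds in terms of $\ell$.
\item \emph{FA-property:} Theorem~\ref{theo:FA} contains the equivalences. Corollary~\ref{corr:energy} identifies the energy constraints under which they hold uniformly.
\item \emph{Area law:} Theorem~\ref{theo:area} is the stability theorem under (H1)--(H3), and Corollary~\ref{corr:models} applies it to three models.
\end{itemize}

\section{Mathematical preliminaries}

\noindent\textbf{Notation.}
Hilbert spaces are separable and logarithms are natural. The eigenvalues of a positive trace-class operator $\rho$ are $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\cdots$. The marginal on a subsystem $X$ of the state or unit vector under discussion is $\rho_X$. The Bures angle is $\theta(\rho,\sigma)=\arccos\|\sqrt\rho\sqrt\sigma\|_1$. The domain of an operator $T$ is $D(T)$. A Hamiltonian $H$ obeys the Gibbs hypothesis if $\tr e^{-\beta H}<\infty$ for all $\beta>0$. We set
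\[
\eta(x)=-x\log x,\qquad c_0=\sqrt8/e=1.0405\ldots
\]

\subsection{Entropies}

The von Neumann entropy is $S(\rho)=\tr\eta(\rho)$. Whenever $S(\rho_A)<\infty$, the conditional entropy is defined through the mutual information by $S(A|B)=S(\rho_A)-I(A:B)$. It is finite, and it equals $S(\rho_{AB})-S(\rho_B)$ if $S(\rho_B)<\infty$ \cite{Ku}.

\begin{defi}
Let $\rho$ and $\omega=\sum_k\mu_k\proj{e_k}$ be states, where $(e_k)$ is an orthonormal basis. With the convention $0\cdot\infty=0$, put
\[
\ell(\rho|\omega)=\Big(\sum_k\langle e_k,\rho e_k\rangle\log^2\mu_k\Big)^{1/2}\in[0,\infty],\qquad \ell(\rho)=\ell(\rho|\rho).
\]
If $S(\rho)<\infty$, the varentropy of $\rho$ is $\Var(\rho)=\ell(\rho)^2-S(\rho)^2\in[0,\infty]$.
\end{defi}

We always have $S(\rho)\le\ell(\rho)$. If $\psi$ purifies $\rho$, then $\ell(\rho|\omega)=\|(\log\omega)\psi\|$.

\begin{defi}[FA-property \cite{S21}]
A state $\rho=\sum_{k\ge1}\lambda_k\proj{e_k}$ has the FA-property if there are numbers $E_k\ge0$ with $\sum_k\lambda_kE_k<\infty$ and $\lim_{\beta\downarrow0}\big(\sum_ke^{-\beta E_k}\big)^\beta=1$.
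\end{defi}

\subsection{Analytical background}

Let $\varphi$ be a vector with $\|\varphi\|\le1$ and Schmidt decomposition $\sum_k\sqrt{\lambda_k}\,u_k\otimes v_k$ between a subsystem $X$ and its complement $X^c$. If $\sum_k\lambda_k\log^2\lambda_k<\infty$, we define
\[
g_X(\varphi)=-\sum_k\sqrt{\lambda_k}\,\log\lambda_k\;u_k\otimes v_k .
\]
Thus $g_X=g_{X^c}$. For a unit vector $\psi$ we have $g_X(\psi)=-(\log\rho_X)\psi$ and $\|g_X(\psi)\|=\ell(\rho_X)$. If $T$ is bounded, self-adjoint and acts on $X^c$, then
\begin{equation}\label{eq:orth}
\re\langle iT\psi,g_X(\psi)\rangle=0 .
\end{equation}
Indeed, $g_X(\psi)$ is a limit of vectors $f(\rho_X)\psi$ with $f$ real and bounded, and $Tf(\rho_X)$ is self-adjoint.

The next lemma says that $2g_X$ is the gradient of the entropy.

\begin{lemm}\label{lemm:grad}
Let $\psi(t)$, $0\le t\le\tau$, be a norm-$C^1$ curve of unit vectors with $\sup_t\ell(\rho_X(t))<\infty$. Then
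\[
S(\rho_X(\tau))-S(\rho_X(0))=2\int_0^\tau\re\langle\dot\psi,g_X(\psi)\rangle\,dt .
\]
\end{lemm}

\begin{proof}
Take finite-rank projections $P_n\uparrow1$ on $X$. Put $\varphi=P_n\psi$, and regard $\varphi_X=P_n\rho_XP_n$ as a matrix on $\ran P_n$. For $0<\delta<1$,
\[
\frac{d}{dt}\tr\eta(\varphi_X+\delta)=-2\re\big\langle\dot\varphi,(\log(\varphi_X+\delta)+1)\varphi\big\rangle .
\]
As $\delta\downarrow0$, the vector $-\log(\varphi_X+\delta)\varphi$ converges boundedly to $g_X(\varphi)$. Hence
\begin{equation}\label{eq:gradn}
\tr\eta(\varphi_X(\tau))-\tr\eta(\varphi_X(0))=2\int_0^\tau\re\langle\dot\varphi,g_X(\varphi)-\varphi\rangle\,dt .
\end{equation}

Now let $n\to\infty$. We have $\lambda_k(\varphi_X)\le\lambda_k(\rho_X)\le1/k$ and $\lambda_k(\varphi_X)\to\lambda_k(\rho_X)$. The functions $\eta(x)$ and $x\log^2x$ increase on $[0,e^{-2}]$, and the second is at most $4e^{-2}$ on $[0,1]$. Therefore
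\[
\tr\eta(\varphi_X)\to S(\rho_X),\qquad\|g_X(\varphi)\|^2\le\ell(\rho_X)^2+4 .
\]
View vectors as Hilbert--Schmidt operators. Then $g_X$ applies the function $-2x\log|x|$ to the singular values. This function is a uniform limit of odd polynomials on $[-1,1]$, so $g_X(\varphi)\to g_X(\psi)$ in operator norm. Together with the norm bound, this gives weak convergence of the vectors. Since $\dot\varphi\to\dot\psi$ in norm and $\re\langle\dot\psi,\psi\rangle=0$, dominated convergence in \eqref{eq:gradn} proves the claim.
\end{proof}

\section{Main results}

\subsection{A dimension-free variance bound}

\begin{theo}[Variance of the conditional information]\label{theo:var}
Let $\psi$ be a unit vector of a tripartite system $ABC$ with $\ell(\rho_B)<\infty$. Let $\omega$ be a state on $A$ with $\ell(\rho_A|\omega)<\infty$. Then $\ell(\rho_{AB})<\infty$ and
\begin{equation}\label{eq:var}
\|g_{AB}(\psi)-g_B(\psi)\|\le\ell(\rho_A|\omega)+c_0 .
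\end{equation}
\end{theo}

\begin{proof}
Write $\rho_B=\sum_ip_i\proj{b_i}$ and $\rho_C=\sum_jq_j\proj{f_j}$ with $p_i,q_j>0$, and write $\omega=\sum_k\mu_k\proj{e_k}$. Consider the probability distribution and the random variable
\[
\mathbb P(k,i,j)=|\langle e_k\otimes b_i\otimes f_j,\psi\rangle|^2,\qquad X=\log p_i-\log q_j .
\]
This refines the Nussbaum--Szko{\l}a distribution \cite{NS} by keeping the label $k$.

The Schmidt decomposition between $B$ and $AC$ reads $\psi=\sum_i\sqrt{p_i}\,b_i\otimes\Psi_i$ with orthonormal vectors $\Psi_i$. Bessel's inequality for the unit vector $e_k\otimes f_j$ gives
\[
\sum_i\frac{\mathbb P(k,i,j)}{p_i}=\sum_i|\langle e_k\otimes f_j,\Psi_i\rangle|^2\le1 .
\]
Multiply by $q_j$ and sum over $j$, and then repeat the argument with $B$ and $C$ exchanged. We obtain
\[
\sum_{i,j}\mathbb P(k,i,j)\,e^{\pm X}\le1\qquad\text{for every }k .
\]
Averaging with the weights $\mu_k$ shows that $Y=|X|+\log\mu_k$ satisfies $\mathbb E\,e^Y\le2$. Since $y^2\le4e^{y-2}$ for $y\ge0$, its positive part obeys $\mathbb E\,Y_+^2\le8e^{-2}=c_0^2$.

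Now $|X|\le-\log\mu_k+Y_+$, and $k$ has the distribution $\langle e_k,\rho_Ae_k\rangle$. Minkowski's inequality yields
\[
(\mathbb E X^2)^{1/2}\le\ell(\rho_A|\omega)+c_0 .
\]
In particular $\log q_j=\log p_i-X$ is square integrable, so $\ell(\rho_{AB})=\ell(\rho_C)<\infty$. Finally $g_{AB}(\psi)-g_B(\psi)=(\log\rho_B-\log\rho_C)\psi$, and this vector has squared norm $\mathbb EX^2$.
\end{proof}

Taking $B$ trivial gives the useful special case
\begin{equation}\label{eq:ellomega}
\ell(\rho)\le\ell(\rho|\omega)+c_0 .
\end{equation}
The integrated form of the theorem needs no assumption on $B$.

\begin{prop}\label{prop:path}
Let $\psi(t)$, $0\le t\le\tau$, be a norm-$C^1$ curve of unit vectors of $ABC$. Let $m$ be a bounded measurable function such that for each $t$ some state $\omega_t$ satisfies $\ell(\rho_A(t)|\omega_t)\le m(t)$. Then
\[
\big|S(A|B)_{\psi(\tau)}-S(A|B)_{\psi(0)}\big|\le2\int_0^\tau(m(t)+c_0)\,\|\dot\psi(t)\|\,dt .
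\]
\end{prop}

\begin{proof}
By \eqref{eq:ellomega}, $S(\rho_A(t))$ is finite. Suppose first that $B$ is finite-dimensional. Then $\ell(\rho_B(t))$ is bounded, and by Theorem~\ref{theo:var} so is $\ell(\rho_{AB}(t))$. Apply Lemma~\ref{lemm:grad} to $AB$ and to $B$, subtract, and use \eqref{eq:var}.

In general, take finite-rank projections $Q_n\uparrow1$ on $B$ and the channels
\[
T\mapsto Q_nTQ_n+\tr((1-Q_n)T)\proj{\perp},
\]
where $\ket\perp$ spans an extra dimension. Apply an isometric dilation of the $n$th channel to the whole curve, and count its environment as part of $C$. This changes neither $\|\dot\psi\|$ nor $\rho_A$, so the inequality holds for the finite-dimensional output $B_n$. By data processing and lower semicontinuity, $I(A:B_n)\to I(A:B)$ at both endpoints.
\end{proof}

\subsection{Lipschitz continuity of the conditional entropy}

Let $\cC$ be a non-empty convex set of finite-entropy states on $A$, for instance a single state or the set defined by an energy constraint. Put $\ell(\cC)=\sup_{\rho\in\cC}\ell(\rho)$ and
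\[
\Lip(\cC)=\lim_{\delta\downarrow0}\ \sup\frac{|S(A|B)_\rho-S(A|B)_\sigma|}{\theta(\rho,\sigma)} .
\]
The supremum runs over all systems $B$ and all states $\rho,\sigma$ on $AB$ with $\rho_A,\sigma_A\in\cC$ and $0<\theta(\rho,\sigma)\le\delta$.

\begin{theo}[Lipschitz bound]\label{theo:lip}
Let $\rho,\sigma$ be states on $AB$ at Bures angle $\theta$. For every state $\omega$ on $A$ such that $\ell(\rho_A|\omega)$ and $\ell(\sigma_A|\omega)$ are finite,
\begin{equation}\label{eq:lip}
|S(A|B)_\rho-S(A|B)_\sigma|\le2\tan(\theta/2)\big(\ell(\rho_A|\omega)+\ell(\sigma_A|\omega)\big)+2c_0\theta .
\end{equation}
If $\rho_A,\sigma_A\in\cC$ and $\ell(\cC)<\infty$, the left-hand side is at most $4\tan(\theta/2)\,\ell(\cC)+2c_0\theta$. Moreover,
\begin{equation}\label{eq:liptight}
2\ell(\cC)\le\Lip(\cC)\le2\ell(\cC)+2c_0 .
\end{equation}
\end{theo}

\begin{proof}
Assume $\theta>0$. By Uhlmann's theorem there are purifications $\psi,\varphi$ of $\rho,\sigma$ with $\langle\psi,\varphi\rangle=\cos\theta$. The arc
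\[
\psi(t)=\frac{\sin(\theta-t)\,\psi+\sin(t)\,\varphi}{\sin\theta},\qquad0\le t\le\theta,
\]
has unit speed, and
\[
\|(\log\omega)\psi(t)\|\le\frac{\sin(\theta-t)\,\ell(\rho_A|\omega)+\sin(t)\,\ell(\sigma_A|\omega)}{\sin\theta}.
\]
Since $\int_0^\theta\sin t\,dt=\tan(\theta/2)\sin\theta$, Proposition~\ref{prop:path} gives \eqref{eq:lip}. For $\omega=(\rho_A+\sigma_A)/2\in\cC$ we have $\ell(\rho_A|\omega)^2+\ell(\sigma_A|\omega)^2=2\ell(\omega)^2$. The sum in \eqref{eq:lip} is then at most $2\ell(\cC)$. This proves both upper bounds involving $\cC$.

For the lower bound take $\sum_{k\ge1}\lambda_k\proj k\in\cC$, listing only positive eigenvalues. Fix $n$, and let $x_k=-\log\lambda_k$ for $k\le n$ and $x_k=0$ otherwise. We may assume that $L^2=\sum_k\lambda_kx_k^2$ is positive. For small $s$ define
\[
u_k=\tfrac12\lambda_k(1+sx_k),\qquad v_k=\tfrac12\lambda_k(1-sx_k),\qquad\chi_s=\sum_{k\ge1}\sqrt{v_k}\,\ket k\ket k,
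\]
\[
\rho^{(s)}=\sum_{k\ge1}u_k\proj k\otimes\proj0+\proj{\chi_s} .
\]
The marginal on $A$ does not depend on $s$, and
\[
S(A|B)_{\rho^{(s)}}=\sum_k\big(\eta(u_k)-\eta(v_k)\big)-\eta\Big(\sum_ku_k\Big)+\eta\Big(\sum_kv_k\Big)=sL^2+\cO(s^2).
\]
The two blocks of $\rho^{(s)}$ are orthogonal, so
\[
\cos\theta(\rho^{(s)},\rho^{(0)})=\tfrac12\sum_k\lambda_k\big(\sqrt{1+sx_k}+\sqrt{1-sx_k}\big)=1-\tfrac18s^2L^2+\cO(s^4).
\]
Thus the angle is $\frac12|s|L+o(s)$, and $\Lip(\cC)\ge2L$. Let $n\to\infty$ and take the supremum over $\cC$.
\end{proof}

\subsection{Entangling rates}

Let $\psi$ be a unit vector of $A'ABB'$, let $V$ be self-adjoint on $AB$, and put $\psi(t)=e^{-itV}\psi$. The entanglement generated up to time $t$ is
\[
\cE(t)=S(A|A')_{\psi(t)}-S(A|A')_{\psi}.
\]
The marginal $\rho_{A'}$ does not evolve. So $\cE(t)$ is the change of the entanglement entropy $S(\rho_{A'A})$ whenever $S(\rho_{A'})$ is finite; compare \cite{BHLS}.

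For a state $\rho$ of finite entropy we define its \emph{maximal entangling rate} by
\[
\Gamma(\rho)=\sup\ \limsup_{t\downarrow0}\frac{|\cE(t)|}{t}.
\]
The supremum is over all $A',B,B'$, all $\psi$ with $\rho_A=\rho$, and all $V$ with $\|V\|\le1$ that involve finitely many levels of $A$. The last condition means that $V=PVP$ for some finite-rank projection $P$ on $A$, of arbitrary rank. Some restriction of this kind is needed, because a general bounded interaction can take even a product state to infinite entropy instantly.

\begin{theo}[Small incremental entangling without dimension]\label{theo:sie}
Suppose that $\psi\in D(V)$ and $\sup_{0\le t\le\tau}\ell(\rho_A(t))<\infty$. Let $\Delta V=\|(V-\langle\psi,V\psi\rangle)\psi\|$. Then
\begin{equation}\label{eq:sie}
|\cE(\tau)|\le2\,\Delta V\int_0^\tau\big(\ell(\rho_A(t))+c_0\big)\,dt .
\end{equation}
Furthermore, every state $\rho$ of finite entropy satisfies
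\begin{equation}\label{eq:Gamma}
2\max\big\{\sqrt{\Var(\rho)},\,S(\rho)-\log2\big\}\le\Gamma(\rho)\le2\ell(\rho)+2c_0 .
\end{equation}
In particular, $\Gamma(\rho)\ge\sqrt2\,\ell(\rho)-2\log2$.
\end{theo}

\begin{proof}
The curve $e^{-it(V-\langle\psi,V\psi\rangle)}\psi$ has constant speed $\Delta V$. Proposition~\ref{prop:path} with $\omega_t=\rho_A(t)$ gives \eqref{eq:sie}.

Let $V=PVP$ with $P$ of rank $r$. Then $(1-P)\psi(t)=(1-P)\psi$, so $\rho_A(t)-\rho$ has rank at most $2r$. Hence $\lambda_{k+2r}(\rho_A(t))\le\lambda_k(\rho)$, and $S(\rho_A(t))$ stays finite. If $\ell(\rho)<\infty$, dominated convergence also gives $\ell(\rho_A(t))\to\ell(\rho)$ as $t\to0$. The upper bound in \eqref{eq:Gamma} now follows from \eqref{eq:sie}.

For the lower bounds, suppose first that $\rho$ has finite rank. The first construction is Bravyi's \cite{Br} and uses no ancillas. Assume $\Var(\rho)>0$, and let $\psi$ purify $\rho$ on $AB$. Then $\chi=(g_A(\psi)-S(\rho)\psi)/\sqrt{\Var(\rho)}$ is a unit vector orthogonal to $\psi$. The interaction $V=i(\vert\chi\rangle\langle\psi\vert-\vert\psi\rangle\langle\chi\vert)$ has norm one and gives $\dot\psi(0)=\chi$. The rate is $2\re\langle\chi,g_A(\psi)\rangle=2\sqrt{\Var(\rho)}$.

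For the second construction let $B$ consist of a copy $B_1$ of the support of $\rho$ and a qubit. Start with a purification $\varphi$ of $\rho$ on $A'A$, another on $B_1B'$, and the qubit in the state $\ket0$. Let $V$ be the swap of $B_1$ with the support of $\rho$ in $A$, tensored with the Pauli matrix $\sigma_y$. At all times $\rho_A(t)=\rho$, while
\[
\rho_{A'A}(t)=(1-p)\proj\varphi+p\,\rho_{A'}\otimes\rho,\qquad p=\sin^2t .
\]
The entropy $s(p)$ of this state is concave, with $s(1)=2S(\rho)$ and $s(\frac12)\le S(\rho)+\log2$. Hence $s'(\frac12)\ge2S(\rho)-2\log2$. Since $\dot p=1$ at $t=\pi/4$, the vector $\psi(\pi/4)$ attains at least this rate.

For $\rho$ of infinite rank write $\rho=w\rho'+(1-w)\rho''$, where $w\rho'$ is the part of $\rho$ on its first $n$ eigenvectors. Superpose either construction for $\rho'$ with a purification of $\rho''$ on $AB'$, with amplitudes $\sqrt w$ and $\sqrt{1-w}$. Mark the two branches by orthogonal flags in both $A'$ and $B'$. The interaction vanishes on the second branch, so the rate is $w$ times the rate for $\rho'$. As $n\to\infty$ we have $w\to1$, $S(\rho')\to S(\rho)$ and $\Var(\rho')\to\Var(\rho)$. This proves \eqref{eq:Gamma}. The last assertion follows from $\ell^2=S^2+\Var$.
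\end{proof}

\subsection{The FA-property}

\begin{theo}[Characterisation of the FA-property]\label{theo:FA}
For a state $\rho$ of finite entropy on an infinite-dimensional system $A$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho$ has the FA-property.
\item[(ii)] $\tr\rho\log^2\rho<\infty$.
\item[(iii)] The conditional entropy is Lipschitz in the Bures angle on the states of $AB$ with marginal $\rho$, with a constant independent of $B$.
\item[(iv)] $\Gamma(\rho)<\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem~\ref{theo:lip} with $\cC=\{\rho\}$ shows that (ii) and (iii) are equivalent, because $\tan(\theta/2)\le2\theta/\pi$ on $[0,\pi/2]$. Theorem~\ref{theo:sie} shows that (ii) and (iv) are equivalent.

Assume (i). Then $\sum_ke^{-\beta E_k}\le e^{1/\beta}$ for small $\beta$. Choosing $\beta=t^{-1/2}$, we find
\[
|\{k:E_k\le t\}|\le e^{\beta t+1/\beta}=e^{2\sqrt t}\qquad\text{for large }t .
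\]
It follows that $z=\sum_ke^{-3\sqrt{E_k}}$ is finite. The state $\omega=z^{-1}\sum_ke^{-3\sqrt{E_k}}\proj{e_k}$ satisfies $\ell(\rho|\omega)\le3(\sum_k\lambda_kE_k)^{1/2}+|\log z|$. Now \eqref{eq:ellomega} gives (ii).

Assume (ii). Since $\lambda_k\le1/k$, we have $\sum_k\lambda_k\log^2k<\infty$. This is Shirokov's sufficient condition \cite{S24}, and we include a short argument. Choose positive $w_k\uparrow\infty$ such that $E_k=w_k\log^2k$ still has finite mean. If $w_k\ge M$, then $e^{-\beta E_k}\le k^{-2}e^{1/(\beta M)}$. Hence $\limsup_{\beta\downarrow0}\beta\log\sum_ke^{-\beta E_k}\le1/M$ for every $M$. The sum is at least one because $E_1=0$, and (i) follows.
\end{proof}

For eigenvalues proportional to $1/(k\log^3k)$, the series in (ii) diverges like $\sum_k1/(k\log k)$. This recovers the example of \cite{BDJ}.

\begin{corr}\label{corr:energy}
Let $H$ obey the Gibbs hypothesis and have eigenvalues $0=E_1\le E_2\le\cdots$. For $E>0$ let $\cC=\{\rho:\tr H\rho\le E\}$. Each of $\Lip(\cC)$ and $\sup_\cC\Gamma$ is finite if and only if
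\[
\liminf_{k\to\infty}E_k/\log^2k>0 .
\]
For the number operator of one mode, both equal $2\log E+\cO(1)$ as $E\to\infty$.
\end{corr}

\begin{proof}
By \eqref{eq:liptight} and \eqref{eq:Gamma}, both quantities are finite exactly when $\ell(\cC)$ is. If the growth condition holds, then $z=\tr e^{-b\sqrt H}<\infty$ for some $b$. With $\omega=z^{-1}e^{-b\sqrt H}$, inequality \eqref{eq:ellomega} gives $\ell(\cC)\le b\sqrt E+\log z+c_0$.

Conversely, for large $k$ spread the weight $E/E_k$ uniformly over the levels $2,\dots,k$, and put the remaining weight on the first level. This state lies in $\cC$ and has $\ell^2\ge E\log^2(k-1)/E_k$.

For the number operator choose $b=(E+1)^{-1/2}$. Comparison with an integral gives $z\le2E+3$, so $\ell(\cC)\le\log(2E+3)+1+c_0$. The thermal state has $\ell\ge S\ge\log(E+1)$, which gives the matching lower bounds.
\end{proof}

\subsection{Stability of the area law}\label{sec:area}

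Let $\Lambda$ be a finite connected graph whose balls $\Lambda_x(r)$ satisfy $|\Lambda_x(r)|\le\kappa(1+r)^d$. For $\Omega\subset\Lambda$, the boundary $\partial\Omega$ consists of the sites of $\Omega$ with a neighbour outside $\Omega$. Each site carries a separable Hilbert space. We consider
\[
H(s)=\sum_{x\in\Lambda}h_x+\sum_{x\in\Lambda}V_x(s),\qquad0\le s\le1,
\]
where $h_x$ acts on the site $x$ and $V_x(s)$ acts on $\Lambda_x(1)$. Any finite range reduces to this one by adding edges. Write $h_Y=\sum_{y\in Y}h_y$ and $W_x=h_{\Lambda_x(1)}$. Our hypotheses are the following.
\begin{enumerate}
\item[(H1)] Each $h_x$ is self-adjoint with lowest eigenvalue $1$, and $\tr e^{-\beta h_x}\le Z$ for some fixed $\beta,Z>0$.
\item[(H2)] Each $V_x(s)$ is symmetric on $\bigcap_kD(W_x^k)$ and has order $\alpha$ for some fixed $\alpha\in[0,1)$. This means that for every real $t$, the map $s\mapsto W_x^tV_x(s)W_x^{-t-\alpha}$ defines a norm-$C^1$ family of bounded operators. The family and its derivative are bounded by a constant $J_t$.
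\item[(H3)] For some $n$ independent of $s$, the lowest $n$ eigenvalues of $H(s)$ lie in an interval of length $\gamma_0$ and are separated from the rest of the spectrum by at least $\gamma>0$.
\end{enumerate}
By Lemma~\ref{lemm:moments} in the appendix, (H1) and (H2) make $H(s)$ self-adjoint with compact resolvent. Let $P(s)$ be the spectral projection of the $n$ lowest eigenvalues. The case $n=1$ is that of a unique gapped ground state.

\begin{theo}[Stability of the area law]\label{theo:area}
Assume (H1)--(H3). There is a unitary $U$ from $\ran P(0)$ onto $\ran P(1)$ such that, for every unit vector $\psi\in\ran P(0)$ and every $\Omega\subset\Lambda$, the entropies of the marginals on $\Omega$ are finite and satisfy
\[
\big|S(\Omega)_{U\psi}-S(\Omega)_\psi\big|\le C\,|\partial\Omega| .
\]
The constant $C$ depends only on $\kappa,d,\beta,Z,\alpha,(J_t),\gamma_0$ and $\gamma$.
\end{theo}

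We use the Lieb--Robinson bound of Nachtergaele, Raz, Schlein and Sims \cite[Theorem 2.1]{NRSS} in the following form. Let $H'$ be a sum of arbitrary self-adjoint on-site terms and of one self-adjoint term of norm at most $J$ on each ball $\Lambda_y(1)$. If bounded operators $T$ and $T'$ are supported in balls of radius one at distance $R$ from each other, then
\begin{equation}\label{eq:LR}
\big\|[e^{-itH'}Te^{itH'},T']\big\|\le c\,\|T\|\|T'\|\,e^{cJ|t|-R},
\end{equation}
where $c$ depends only on $\kappa$ and $d$.

\begin{proof}[Proof of Theorem~\ref{theo:area}]
All constants depend only on the listed parameters and on their displayed indices. We write $\cO(r^{-\infty})$ for a quantity of norm at most $C_pr^{-p}$ for every $p$. Dots denote derivatives in $s$, and $K=H-\min\Spec H$.

\emph{Step 1: transport of the low-energy space.}
Choose a real even Schwartz function $f$ with $\int f=1$ whose Fourier transform is supported in $(-\gamma,\gamma)$. Put $w(t)=\operatorname{sgn}(t)\int_{|t|}^\infty f$. This function is real, odd, bounded and rapidly decreasing. Since $w'=\delta_0-f$,
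\[
\int w(t)e^{-itE}\,dt=-i/E\qquad\text{for }|E|\ge\gamma .
\]
As in \cite{HW,BMNS}, we use the quasi-adiabatic generator, here defined only for $\chi\in\ran P$:
\[
\cG\chi=\int w(t)\,e^{-itK}\dot He^{itK}\chi\,dt .
\]
By (H2), $H(s)h_\Lambda^{-1}$ is norm-$C^1$. Hence so are $P(s)$ and $h_\Lambda P(s)$, by the contour formula for $P(s)$. If $\chi\in\ran P$ and $H\chi=E\chi$, then (H3) and first-order perturbation theory give
\[
-i(1-P)\cG\chi=-(H-E)^{-1}(1-P)\dot H\chi=\dot P\chi .
\]
The operator $P\cG P$ is self-adjoint and norm-continuous in $s$. Let $U(s)$ be the unitary propagator generated by the bounded family $[\dot P,P]-iP\cG P$. The commutator of this family with $P$ equals $\dot P$, so $U(s)$ maps $\ran P(0)$ onto $\ran P(s)$. We take $U=U(1)$. The $C^1$ curve $\psi(s)=U(s)\psi$ satisfies
\begin{equation}\label{eq:flow}
\dot\psi=-i\sum_{x\in\Lambda}\xi_x,\qquad\xi_x=\int w(t)\,e^{-itK}\dot V_xe^{itK}\psi\,dt .
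\end{equation}

\emph{Step 2: locality in the state.}
Fix $s$ and $x$, and write $\psi=\psi(s)$. We claim that for every integer $r\ge1$ there is a bounded self-adjoint operator $G_{x,r}$ on $Y=\Lambda_x(r)$ with
\begin{equation}\label{eq:local}
\xi_x-G_{x,r}\psi=\cO(r^{-\infty}).
\end{equation}

Call a family of vectors $\chi$ \emph{tame} if $\|(K+1)^m\chi\|\le C_m$ for all $m$. The unit vectors of $\ran P$ are tame by (H3). Tameness is preserved by $e^{-itK}$, and by $\dot V_x$ because of \eqref{eq:momb}.

Put $M=r^{1/4}$, and let $\Pi_y$ be the spectral projection of $W_y$ for $[0,M]$. The truncated interaction $\widetilde V_y=\Pi_yV_y\Pi_y$ has norm at most $J_0M$. For tame $\chi$ and every $m$, (H2) and \eqref{eq:moma} give
\begin{equation}\label{eq:trunc}
\|(V_y-\widetilde V_y)\chi\|\le\|(1-\Pi_y)V_y\chi\|+\|V_y(1-\Pi_y)\chi\|\le(J_m+J_0)M^{-m}\|W_y^{m+1}\chi\|\le C_mM^{-m}.
\end{equation}
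The same estimates hold for $\dot V_x$ and its truncation $T=\Pi_x\dot V_x\Pi_x$.

Form $\widetilde K$ from $K$ by replacing $V_y$ with $\widetilde V_y$ whenever $\Lambda_y(1)$ meets $Y$. It is self-adjoint on $D(h_\Lambda)$, and at most $\kappa(r+2)^d$ terms have been changed. For tame $\chi$ and $|t|\le M$, Duhamel's formula and \eqref{eq:trunc} yield
\[
\|(e^{-itK}-e^{-it\widetilde K})\chi\|\le M\sup_u\|(K-\widetilde K)e^{-iuK}\chi\|=\cO(r^{-\infty}).
\]
Only the untruncated evolution acts on $\chi$ on the right-hand side. We apply this estimate to $\dot V_xe^{itK}\psi$, then replace $\dot V_x$ by $T$, and finally apply it to $\psi$. Since $\|T\|\le J_0M$, the result is
\begin{equation}\label{eq:approx1}
e^{-itK}\dot V_xe^{itK}\psi=e^{-it\widetilde K}Te^{it\widetilde K}\psi+\cO(r^{-\infty}),\qquad|t|\le M .
\end{equation}

Next split $\widetilde K=K_{\rm in}+K_{\rm out}+K_\partial$. Here $K_{\rm in}$ is the sum of $h_Y$ and the truncated terms supported in $Y$. The bounded operator $K_\partial$ is the sum of the truncated terms that meet both $Y$ and its complement. The remainder $K_{\rm out}$ is self-adjoint and acts outside $Y$. The operator $T(t)=e^{-itK_{\rm in}}Te^{itK_{\rm in}}$ acts on $Y$, and it is also the evolution of $T$ under $K_{\rm in}+K_{\rm out}$. The terms of $K_\partial$ are at distance at least $r-2$ from $\Lambda_x(1)$. Duhamel's formula and \eqref{eq:LR} with $H'=K_{\rm in}$ and $J=J_0M$ give, for $|t|\le M$,
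\begin{equation}\label{eq:approx2}
\|e^{-it\widetilde K}Te^{it\widetilde K}-T(t)\|\le M\sup_{|u|\le M}\|[K_\partial,T(u)]\|\le Cr^{d+1}e^{C\sqrt r-r}=\cO(r^{-\infty}).
\end{equation}
Define $G_{x,r}=\int_{-M}^Mw(t)T(t)\,dt$ as a strong integral. The part of $\xi_x$ with $|t|>M$ is $\cO(r^{-\infty})$ by the decay of $w$. So \eqref{eq:approx1} and \eqref{eq:approx2} prove \eqref{eq:local}.

\emph{Step 3: entropy production.}
For $X\subset\Lambda$ let $\omega_X=e^{-\beta h_X}/\tr e^{-\beta h_X}$. By \eqref{eq:moma} we have $\|h_y\psi\|\le C$ for all $y$, so (H1) gives
\begin{equation}\label{eq:ellX}
\ell(\rho_X|\omega_X)\le C|X| .
\end{equation}
By \eqref{eq:ellomega}, all the vectors $g_X=g_X(\psi)$ exist, and Lemma~\ref{lemm:grad} applies to $\Omega$.

Let $G$ be bounded, self-adjoint and supported on a set $Y$. If $Y$ is disjoint from $\Omega$ or from its complement, then $\re\langle iG\psi,g_\Omega\rangle=0$, by \eqref{eq:orth} and $g_\Omega=g_{\Omega^c}$. For any $Y$, \eqref{eq:orth} allows us to subtract $g_{\Omega\setminus Y}$. Theorem~\ref{theo:var} with $A=\Omega\cap Y$ and $B=\Omega\setminus Y$, together with \eqref{eq:ellX}, then gives
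\begin{equation}\label{eq:oneterm}
|\re\langle iG\psi,g_\Omega\rangle|=|\re\langle iG\psi,g_\Omega-g_{\Omega\setminus Y}\rangle|\le C|Y|\,\|G\psi\| .
\end{equation}

We may assume that $\partial\Omega$ is non-empty, since otherwise both entropies vanish. With $G_{x,0}=0$, equation \eqref{eq:local} gives
\[
\xi_x=\sum_{r\ge1}(G_{x,r}-G_{x,r-1})\psi,
\]
and the $r$th term is $\cO(r^{-\infty})$. Let $r_x=\dist(x,\partial\Omega)$. For $r<r_x$ the ball $\Lambda_x(r)$ is connected and misses $\partial\Omega$, so it lies in $\Omega$ or in its complement. These terms contribute nothing, and \eqref{eq:oneterm} bounds the others:
\[
|\re\langle i\xi_x,g_\Omega\rangle|\le\sum_{r\ge\max\{r_x,1\}}C(1+r)^d\,r^{-2d-3}\le C(1+r_x)^{-d-2}.
\]
At most $\kappa(1+j)^d|\partial\Omega|$ sites have $r_x=j$. Summing over $x$ and using \eqref{eq:flow}, we find $|\re\langle\dot\psi,g_\Omega\rangle|\le C|\partial\Omega|$ for every $s$. Lemma~\ref{lemm:grad} completes the proof.
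\end{proof}

We apply the theorem to three models on the torus $(\mathbb Z/L\mathbb Z)^d$, with intersite coupling $J$. In each case we shift $h_x$ by a constant to meet (H1).

\begin{enumerate}
\item[(a)] \emph{The Bose--Hubbard model}
\[
H=\sum_x(n_x^2-\mu n_x)-J\sum_{\langle x,y\rangle}(a_x^\dagger a_y+a_y^\dagger a_x),
\]
where $\mu$ is not an odd positive integer. Take $h_x=n_x^2$. Every other term is a weighted shift in the Fock basis, with weight $\cO(W_x^{1/2})$, that changes $W_x$ by a bounded factor. So (H2) holds with $\alpha=1/2$.

\item[(b)] \emph{Lattice $\phi^4$ theory}
\[
H=\sum_x(p_x^2+q_x^4+\mu q_x^2)-J\sum_{\langle x,y\rangle}q_xq_y,\qquad\mu\in\mathbb R .
\]
Take $h_x=p_x^2+q_x^4$. The operator $h_x^tq_xh_x^{-t-1/4}$ is bounded for all real $t$, by the calculus of powers of globally elliptic operators \cite[Chapter 4]{NR}. The same holds with $h_x$ replaced by any $W_y$ that contains it. For $t\ge0$ this follows as in \eqref{eq:scale}, for $t\le-1/4$ by taking adjoints, and in between from $W_y\ge h_x$. So (H2) holds with $\alpha=1/2$.

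\item[(c)] \emph{Hamiltonian lattice gauge theory} with a compact connected matrix group $\mathsf G$,
\[
H=-\sum_e\Delta_e-J\sum_p\re\tr U_p .
\]
Here each link $e$ carries $L^2(\mathsf G)$ with Laplacian $\Delta_e$, and $U_p$ is the holonomy of the plaquette $p$. A site consists of the $d$ links leaving a vertex in the positive directions, and entropies refer to this tensor product. Smooth functions multiply all Sobolev spaces boundedly, so (H2) holds with $\alpha=0$. Small $J$ corresponds to strong gauge coupling.
\end{enumerate}

\begin{corr}\label{corr:models}
Fix $d$ and one of the models (a)--(c). Suppose that for all $L$ and all couplings between $0$ and $J$, the ground state is unique and has a gap of at least $\gamma>0$. Then the ground state at coupling $J$ satisfies $S(\Omega)\le C|\partial\Omega|$, with $C$ independent of $L$ and $\Omega$. The hypothesis holds for all sufficiently small $|J|$.
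\end{corr}

\begin{proof}
At $J=0$ each site has a unique gapped ground state, so the ground state of the lattice is a product vector. Apply Theorem~\ref{theo:area} to the path with coupling $sJ$.

The last assertion follows from a theorem of Yarotsky \cite[Theorem 1]{Ya}. It applies to translation-invariant systems on periodic boxes, with possibly infinite-dimensional sites, whose on-site terms $h_x^0\ge0$ have a simple eigenvalue $0$ and a unit gap. Suppose that each finite-range perturbation term, with support $X$, is bounded as a quadratic form by $\eps(1+\sum_{x\in X}h_x^0)$. If $\eps$ is below a threshold depending only on $d$ and the range, the ground state remains unique and the gap is bounded below uniformly. In our models, after normalising the on-site terms, (H2) provides this form bound with $\eps=\cO(|J|)$.
\end{proof}

\section{Conclusion and open questions}

\noindent\textbf{Conclusion}

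The second moment $\tr\rho_A\log^2\rho_A$ determines the small-angle Lipschitz constant of the conditional entropy up to an additive constant. It determines the maximal entangling rate up to a factor $\sqrt2$ and an additive constant. Its finiteness is the FA-property. Because the resulting bounds involve an interaction only through its action on the state, they apply to unbounded interactions and give the stability of the area law under (H1)--(H3).\medskip

\noindent\textbf{Future directions}
\begin{enumerate}
\item Find the exact values of $\Lip(\cC)$ and $\Gamma(\rho)$.
\item Extend Theorem~\ref{theo:area} to interactions of the same order as the on-site terms. Our moment bounds use $\alpha<1$, which excludes, for example, the purely harmonic lattice.
\item Determine which moment conditions govern the rates of change of R\'enyi entanglement entropies in infinite dimensions.
\end{enumerate}

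\appendices
\section{Moment bounds}

The following lemma shows that a bound on the total excitation energy controls all local moments, uniformly in the volume.

\begin{lemm}\label{lemm:moments}
Assume (H1) and (H2), and fix $s$. Then $H=H(s)$ is self-adjoint on $D(h_\Lambda)$, is bounded below and has compact resolvent. The space $\cD=\bigcap_kD(h_\Lambda^k)$ equals $\bigcap_kD(H^k)$ and is invariant under all $V_x$ and $\dot V_x$. With $K=H-\min\Spec H$, we have for all $\chi\in\cD$, all sites $x,y$ and all integers $m\ge0$,
\begin{align}
\|h_y^m\chi\|&\le C_m\|(K+1)^{m+1}\chi\|,\label{eq:moma}\\
\|(K+1)^m\dot V_x\chi\|&\le C_m\|(K+1)^{m+2}\chi\|.\label{eq:momb}
\end{align}
The constants depend only on $m,\kappa,d,\alpha$ and $(J_t)$.
\end{lemm}

\begin{proof}
\emph{Domains.} Let $Y\supset\Lambda_x(1)$ and $t\ge0$. Write $h_Y=W_x+R$, where $R\ge0$ commutes with $W_x$ and $V_x$. For $\chi\in\cD$,
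\begin{equation}\label{eq:scale}
\|h_Y^tV_x\chi\|\le2^t\big(\|W_x^tV_x\chi\|+\|V_xR^t\chi\|\big)\le2^t(J_t+J_0)\|h_Y^{t+\alpha}\chi\|,
\end{equation}
and likewise for $\dot V_x$. In particular $\cD$ is invariant. As $\alpha<1$, the sum $\sum_xV_x$ is infinitesimally bounded relative to $h_\Lambda$. The Kato--Rellich theorem gives the assertions about $H$.

Clearly $\cD\subset\cD'=\bigcap_kD(H^k)\subset D(h_\Lambda)$. Suppose that $\cD'\subset D(h_\Lambda^t)$ for some $t\ge1$. For $\chi\in\cD'$, the vector $h_\Lambda\chi=H\chi-\sum_xV_x\chi$ then lies in $D(h_\Lambda^{t-\alpha})$ by \eqref{eq:scale}. Hence $\cD'\subset D(h_\Lambda^{t+1-\alpha})$, and iteration gives $\cD'=\cD$.

\emph{First moment.} Put $b=2^d\kappa$ and $N_t(\chi)=\max_y\|h_y^t\chi\|$. We show that
\begin{equation}\label{eq:first}
N_{1/2}(\chi)^2\le C\langle\chi,(K+1)\chi\rangle,\qquad\chi\in\cD .
\end{equation}
Let $\|\chi\|=1$, and let $y$ attain the maximum $\nu=N_{1/2}(\chi)^2\ge1$. Trace out the site $y$ and replace it by a lowest eigenvector of $h_y$. This changes only the expectations of $h_y$ and of at most $b$ interactions. In both states every $W_x$ has expectation at most $b\nu$. By (H2) with $t=-\alpha/2$, we have $\pm V_x\le\eps W_x+C_\eps$ as forms for every $\eps>0$. The new state has non-negative expectation of $K$, so
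\[
0\le\langle\chi,K\chi\rangle-\nu+1+2b(\eps b\nu+C_\eps).
\]
The choice $\eps=1/(4b^2)$ proves \eqref{eq:first}.

\emph{Higher moments.} Let $m\ge1$, and apply \eqref{eq:first} to $h_y^m\chi$:
\[
\|h_y^{m+1/2}\chi\|^2\le C\big|\langle h_y^{2m}\chi,(K+1)\chi\rangle\big|+C\sum_{x:\,y\in\Lambda_x(1)}\big|\langle h_y^m\chi,[V_x,h_y^m]\chi\rangle\big| .
\]
The first inner product is at most $N_{m+1/2}(\chi)\,N_{m-1/2}((K+1)\chi)$. In the sum, $h_y$ commutes with $W_x$ and $h_y\le W_x$. Hence (H2) gives
\[
|\langle h_y^m\chi,V_xh_y^m\chi\rangle|\le J_{-\alpha/2}\|W_x^{m+\alpha/2}\chi\|^2,\qquad
|\langle h_y^{2m}\chi,V_x\chi\rangle|\le J_{m-\alpha/2}\|W_x^{m+\alpha/2}\chi\|^2 .
\]
For any set $Y$ and $t\ge0$ we have $\|h_Y^t\chi\|^2\le|Y|^{2t+1}N_t(\chi)^2$. Since $\alpha<1$, it follows that
\[
\|W_x^{m+\alpha/2}\chi\|^2\le\eps N_{m+1/2}(\chi)^2+C_{m,\eps}\|\chi\|^2 .
\]
Maximise over $y$ and choose $\eps$ small. All quantities are finite because $\chi\in\cD$, so we may absorb terms on the left and obtain
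\[
N_{m+1/2}(\chi)\le C_m\big(N_{m-1/2}((K+1)\chi)+\|\chi\|\big).
\]
Induction, starting from \eqref{eq:first}, gives $N_{m+1/2}(\chi)\le C_m\|(K+1)^{m+1}\chi\|$. As $h_y\ge1$, this implies \eqref{eq:moma}.

\emph{Local excitations.} On $\cD$, with $\ad_H=[H,\cdot\,]$,
\[
(K+1)^m\dot V_x=\sum_{j=0}^m\binom mj\ad_H^j(\dot V_x)\,(K+1)^{m-j}.
\]
The iterated commutator $\ad_H^j(\dot V_x)$ is a sum of at most $C_j$ products of $j+1$ factors $h_y$, $V_y$ or $\dot V_x$, all supported in $Y=\Lambda_x(2j+1)$. By \eqref{eq:scale}, each factor costs at most one power of $h_Y$. With \eqref{eq:moma}, this gives for $\chi'\in\cD$
\[
\|\ad_H^j(\dot V_x)\chi'\|\le C_j\|h_Y^{j+1}\chi'\|\le C_j'\|(K+1)^{j+2}\chi'\| .
\]
Taking $\chi'=(K+1)^{m-j}\chi$ proves \eqref{eq:momb}.
\end{proof}

\end{document}
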